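# The Capacity of Parallel Sequential Change Detection under Family-Wise Performance Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many data streams a parallel sequential change detection procedure can keep in service. Each stream changes at its own geometric time with hazard $\theta$, deactivation is permanent, and a posterior risk of the number of undetected changes must stay below $\alpha$ at all times. Lu, Chen and Li proved that a myopic procedure is uniformly optimal under such risks for identically distributed streams. We compute the optimal utility when changes are rare, without assuming identical streams, and obtain three results. First, the system has a finite capacity. At times $1\ll t\ll1/\theta$, a stream with Kullback–Leibler number $I$ uses $\theta\log t/I$ of a fixed budget, and one procedure is nearly optimal at all these times. Second, at times of order $1/\theta$ the optimum is given by a differential equation in which the renewal-theoretic overshoot constant appears at first order. Third, under the local family-wise error rate and with ample streams of each type, an asymptotically uniformly optimal procedure exists if and only if one type has both the largest Kullback–Leibler number and the smallest overshoot constant. The myopic procedure can lose an arbitrarily large factor.

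## 1 Introduction

In parallel sequential change detection, each of $K$ data streams has its own change point, and a stream is deactivated for good once a change is declared in it. Applications include spectrum sensing [1] and the maintenance of item pools in educational testing [2, 3]; see [4] for a survey.

One line of work controls errors among the detected streams and studies the detection delay [1, 5, 6]. Another controls errors among the streams that remain active, and seeks to keep many of them in service. Chen and Li [2] took the second approach with the local false non-discovery rate (LFNR). Lu, Chen and Li [7] extended it to a general class of risks, including the local family-wise error rate (LFWER), its generalized version (GLFWER), and the incremental average detection delay (IADD). For identically distributed streams, they showed that a myopic procedure maximizes the expected number of active pre-change streams at every time.

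This theorem identifies the best procedure but not what it achieves. LFWER, GLFWER and IADD limit the *number* of undetected changes rather than their proportion, so they should limit the size of the system. It is remarked in [3, 7] that family-wise measures scale less well than LFNR. We ask how many streams they permit, for how long, and which streams should be kept when the streams differ.

To our knowledge, these questions have not been studied. The closest result is [2, Theorem 2], which gives the surviving fraction of identical streams under LFNR, for fixed $t$ as $K\to\infty$. For non-identical streams, the known results are one-step optimality [7, Theorems 1 and 2] and a four-stream LFNR example with no uniformly optimal procedure [2, Example 3].

Our contributions are as follows.

- We determine the optimal utility for $1\ll t\ll 1/\theta$, and give one procedure that nearly attains it throughout this range (Theorem 1). For identical streams the value is $\min\{K,\lambda I/(\theta\log t)\}$, where $\lambda$ depends only on the risk measure and $\alpha$.
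- We determine the optimal utility at times of order $1/\theta$ (Theorem 2). This gives the exact first-order total average run length of the procedure of [7] (Corollary 1).
- We give a necessary and sufficient condition for asymptotic uniform optimality with non-identical streams (Theorem 3). The condition fails for a mixture of the two observation models used in [7].

Section 2 sets up the problem and Section 3 describes the procedures. Section 4 states the theoretical results, Section 5 gives two counterexamples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Model Assumptions

There are $J$ types of streams. Type $j$ has pre-change density $p_j$, post-change density $q_j$, and $K_j$ streams. Let $K=\sum_jK_j$, and let $j(k)$ be the type of stream $k$. The types are fixed, while $\theta$ and the $K_j$ vary.

The change points are independent, with $\mathbb P(\tau_k=u)=\theta(1-\theta)^u$ for $u\ge0$. Given the change points, the observations $X_{k,t}$ are independent, with density $p_{j(k)}$ for $t\le\tau_k$ and $q_{j(k)}$ for $t>\tau_k$.

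**Assumption 1.** For each $j$, the densities $p_j$ and $q_j$ are mutually absolutely continuous, both Kullback–Leibler numbers are finite, and the log-likelihood ratio has a Lebesgue density.

For a single stream we drop the indices. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws under which all observations follow $p$ and $q$, respectively. Put
$$L_t=\frac{q(X_t)}{p(X_t)},\qquad Z_t=\sum_{u\le t}\log L_u,\qquad G_t=\sum_{i=1}^tL_{t-i+1}\cdots L_t,$$
so that $G_t$ is the Shiryaev–Roberts statistic.

Two numbers summarize a type. The first is $I=\mathbb E_1Z_1>0$. The second is the overshoot constant $\zeta=\lim_{a\to\infty}\mathbb E_1e^{-\chi_a}\in(0,1)$, where $\chi_a$ is the excess of $Z$ over $a$ at first passage. We use the following classical result.

**Fact 1** ([8, 9]; see [10, Sections 5.1 and 5.3]). Under Assumption 1, for every $x>0$,
$$\lim_{A\to\infty}\mathbb P_0\Big(\max_{t\le xA}G_t\le A\Big)=e^{-\zeta x}.$$

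### 2.2 Sequential Decisions

We follow the framework of [7]. A decision $\delta$ is a decreasing sequence of active sets, with $S_1=\{1,\dots,K\}$. The set $S_{t+1}$ is measurable with respect to $\mathcal F_t$, the information collected from active streams up to time $t$.

Given $\mathcal F_t$, the events $\{\tau_k<t\}$, $k\in S_t$, are independent. Their probabilities are $W_{k,t}=Q_{k,t}/(1+Q_{k,t})$, where
$$Q_{k,t}=\frac{(Q_{k,t-1}+\theta)L_{k,t}}{1-\theta}=\theta\sum_{i=1}^t(1-\theta)^{-i}L_{k,t-i+1}\cdots L_{k,t},\qquad Q_{k,0}=0. \tag{1}$$

### 2.3 Performance Measures

The risk is the posterior mean of a loss applied to the number of undetected changes:
$$R_t=\mathbb E\Big[\ell\Big(\sum_{k\in S_{t+1}}\mathbb 1(\tau_k<t)\Big)\,\Big|\,\mathcal F_t\Big]=r\big((W_{k,t})_{k\in S_{t+1}}\big).$$
Here $r(w_1,\dots,w_n)$ is the mean of $\ell$ at a sum of independent Bernoulli$(w_i)$ variables.

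**Assumption 2.** $\ell(0)=0$, $0\le\ell(n+1)-\ell(n)\le1$ for all $n$, and $0<\alpha<\sup\ell$.

Thus $r$ does not decrease when an entry is raised or appended. Let $\mathcal D_\alpha$ be the class of decisions with $R_t\le\alpha$ a.s. for all $t$. The utility is the incremental average run length of [7], and $V_t$ is its optimal value:
$$U_t=\mathbb E\Big[\sum_{k\in S_{t+1}}\mathbb 1(\tau_k>t)\,\Big|\,\mathcal F_t\Big],\qquad V_t=\sup_{\delta\in\mathcal D_\alpha}\mathbb EU_t(\delta).$$

Let $f(y)=\mathbb E\,\ell(\mathrm{Poisson}(y))$. This function is smooth, with $f'>0$ on $(0,\infty)$. Define the *budget* $\lambda$ by $f(\lambda)=\alpha$, and put
$$\kappa(y)=\frac{\{f(y)+f'(y)-\alpha\}_+}{\alpha-f(y)}\quad(0\le y<\lambda),\qquad\kappa(\lambda)=\infty.$$
Since $f(y)+f'(y)=\mathbb E\,\ell(1+\mathrm{Poisson}(y))$, the function $\kappa$ is nondecreasing. It is locally Lipschitz on $[0,\lambda)$ and tends to infinity at $\lambda$.

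**Example 1 (LFWER).** If $\ell(n)=\mathbb 1(n\ge1)$, then $\lambda=-\log(1-\alpha)$ and $\kappa(y)=1/(e^{\lambda-y}-1)$.

**Example 2 (GLFWER).** If $\ell(n)=\mathbb 1(n\ge m)$, then $\lambda$ solves $\mathbb P(\mathrm{Poisson}(\lambda)\ge m)=\alpha$.

**Example 3 (IADD).** If $\ell(n)=n$, then $\lambda=\alpha$ and $\kappa(y)=(y+1-\alpha)_+/(\alpha-y)$.

## 3 Proposed Sequential Decision Procedures

A *schedule* consists of deterministic sets of streams $B_1\supset B_2\supset\cdots$ and deterministic thresholds $v_t>0$.

**Algorithm 1 (Scheduled procedure).** At each time $t$:

1. Deactivate every $k\in S_t$ with $k\notin B_t$ or $Q_{k,t}>v_t$.
2. Deactivate further streams, in decreasing order of $W_{k,t}$, until the risk of the remaining set is at most $\alpha$. Call this set $S_{t+1}$.

Step 2 is the one-step rule of [7, Algorithm 3], and it places the procedure in $\mathcal D_\alpha$ for every schedule. Without Step 1 we recover the myopic procedure $\delta_{\mathrm S}$ of [7].

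The *information schedule* has parameters $\eta$, $T_0$ and $\bar v$. Order the streams by decreasing $I_{j(k)}$ and put $\bar t=\max(t,T_0)$. Let $v_t=\min(\theta\bar t^{\,1+\eta},\bar v)$, and let $B_t$ be the longest initial segment with
$$\theta\log\bar t\sum_{k\in B_t}\frac1{I_{j(k)}}\le(1-3\eta)\lambda. \tag{2}$$
This schedule retires the least informative streams first, even when their data look clean.

## 4 Theoretical Results

Assumptions 1 and 2 hold throughout.

### 4.1 Capacity over Short Horizons

For $t\ge2$, define the capacity by a fractional knapsack problem:
$$\mathrm{Cap}_t=\max\Big\{\sum_jn_j:\ 0\le n_j\le K_j,\ \ \theta\log t\sum_j\frac{n_j}{I_j}\le\lambda\Big\}.$$

**Theorem 1.** For each $\varepsilon\in(0,1)$ there are constants $T,\eta,T_0,\bar v$, not depending on $\theta$ or $K_1,\dots,K_J$, with the following property. If $\delta$ is Algorithm 1 with the information schedule, then
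$$(1-\varepsilon)\,\mathrm{Cap}_t\le\mathbb EU_t(\delta)\le V_t\le(1+\varepsilon)\,\mathrm{Cap}_t$$
for all $t$ with $T\log(2+K\theta)\le t\le1/(T\theta)$.

Two comments are in order. First, $\delta$ does not depend on $t$. Uniform optimality therefore holds approximately over this whole range, although the streams are not identically distributed.

Second, the formula has a simple interpretation. A group of $n$ streams produces $n\theta$ changes per unit time. If a pre-change stream is to survive $t$ steps, Lorden's bound [11] suggests that each change stays undetected for about $\log t/I$ steps. By Little's law, about $n\theta\log t/I$ changes are then undetected at any time. The proof has to handle a constraint that holds almost surely, and competitors whose thresholds depend on all the streams.

### 4.2 Capacity over Long Horizons

Write $b=\log(1/\theta)$. We now let $\theta\to0$ along a sequence, with
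$$\theta bK_j\to\bar x_j\in[0,\infty]\ \text{ for each }j,\qquad\theta\log K\to0. \tag{3}$$
For $x\in[0,\infty)^J$, let $|x|=\sum_jx_j$, and call $y(x)=\sum_jx_j/I_j$ the *load*. A solution of
$$x_j'(s)=-x_j(s)\big\{1+\zeta_j\,\kappa\big(y(x(s))\big)\big\},\qquad j=1,\dots,J, \tag{4}$$
is *admissible* if $0\le x_j(0)\le\bar x_j$ for all $j$ and $y(x(0))<\lambda$. Let $\mathcal V(s)$ be the supremum of $|x(s)|$ over admissible solutions.

**Theorem 2.** Under (3), for every $s>0$,
$$\theta b\,V_{\lfloor s/\theta\rfloor}\to\mathcal V(s).$$
Moreover, for each admissible $x$ there are scheduled procedures $\delta_\theta$ such that $\liminf\theta b\,\mathbb EU_{\lfloor s/\theta\rfloor}(\delta_\theta)\ge|x(s)|$ for all $s>0$.

The term $1$ in (4) accounts for true changes. The term $\zeta_j\kappa$ accounts for false detections that no procedure can avoid. The bulk of the streams uses up part of the tolerance, and any stream whose posterior odds exceed $1/\kappa(y)$ must then be deactivated.

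For identical streams, $\mathbb EU_t(\delta_{\mathrm S})=V_t$ for all $t$, by [7, Theorem 3]. This lets us evaluate $\delta_{\mathrm S}$. Its total average run length is $\mathrm{TARL}=\sum_k(\tau_k\wedge N_k)$, where $N_k=\sup\{t:k\in S_t\}$.

**Corollary 1.** Let $J=1$.

(a) If $t/\log(2+K\theta)\to\infty$ and $\theta t\to0$, then
$$\mathbb EU_t(\delta_{\mathrm S})\sim\min\Big\{K,\frac{\lambda I}{\theta\log t}\Big\}.$$

(b) Assume (3) with $\bar x_1>0$, and put $y_0=\min(\bar x_1/I,\lambda)$. Then $\mathbb EU_{\lfloor s/\theta\rfloor}(\delta_{\mathrm S})\sim Iy_s/(\theta b)$ for each $s>0$, where $y_s$ solves
$$\int_{y_s}^{y_0}\frac{dz}{z\{1+\zeta\kappa(z)\}}=s.$$

(c) If in addition $K\theta^2b\to0$, then
$$\mathbb E\,\mathrm{TARL}(\delta_{\mathrm S})\sim\frac I{\theta^2\log(1/\theta)}\int_0^{y_0}\frac{dz}{1+\zeta\kappa(z)}.$$

For LFWER with $y_0=\lambda$, the last integral equals
$$-\log(1-\alpha)-\frac\zeta{1-\zeta}\log\Big(1+\frac{\alpha(1-\zeta)}\zeta\Big).$$
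By (b), streams beyond the first $\lambda I/(\theta b)$ add nothing to first order at times of order $1/\theta$, even if there are $e^{o(1/\theta)}$ of them to choose from.

### 4.3 Uniform Optimality Results

Call a family $\delta_\theta\in\mathcal D_\alpha$ *asymptotically optimal at $s$* if $\mathbb EU_{\lfloor s/\theta\rfloor}(\delta_\theta)/V_{\lfloor s/\theta\rfloor}\to1$. Call it *asymptotically uniformly optimal* if this holds for every $s>0$.

**Theorem 3.** Assume (3) with $\bar x_j=\infty$ for all $j$. Assume also that $\ell(1)>\alpha$, as is the case for LFWER. An asymptotically uniformly optimal family exists if and only if some type has both the largest $I_j$ and the smallest $\zeta_j$.

If there is no such type, then every family that is asymptotically optimal at all $s\in(0,1]$ satisfies
$$\lim_{s\to\infty}\limsup_{\theta\to0}\frac{\mathbb EU_{\lfloor s/\theta\rfloor}(\delta_\theta)}{V_{\lfloor s/\theta\rfloor}}=0.$$

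A large $I$ lets many streams fit into the budget, while a small $\zeta$ lets them last. The theorem says that these two aims cannot be reconciled unless one type serves both.

**Remark 1.** The conflict is mild when several undetected changes are tolerated. Consider IADD with $\alpha>1$, so that $\kappa=0$ on $[0,\alpha-1]$. Let $x^*$ maximize $|x|$ subject to $x\le\bar x$ and $y(x)\le\alpha$. Then $\mathcal V(s)\le e^{-s}|x^*|$, and $(1-1/\alpha)e^{-s}x^*$ is admissible. By Theorem 2, one family attains the fraction $1-1/\alpha$ of $\mathcal V(s)$ at every $s$.

## 5 Two Counterexamples

We combine the observation models of the case study and the simulation study in [7], keeping our geometric prior.

- Type 1 changes from $\mathcal{CN}(0,1)$ to $\mathcal{CN}(0,\beta)$, with $\beta>1$. Here $I_1=\beta-1-\log\beta$. The overshoot is exponential with mean $\beta-1$, so $\zeta_1=1/\beta$.
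- Type 2 changes from $\mathcal N(0,1)$ to $\mathcal N(1,1)$. Here $I_2=1/2$, and the standard formula [12] gives $\zeta_2=2\exp\{-2\sum_{n\ge1}n^{-1}\Phi(-\sqrt n/2)\}\approx0.56$.

**Counterexample 1.** Let $\beta=2$. Then $I_1\approx0.31<I_2$ and $\zeta_1=0.5<\zeta_2$. In the setting of Theorem 3, no family is asymptotically uniformly optimal under LFWER, whatever the level $\alpha$.

**Counterexample 2.** Let $I_1>1/2$ and $K_1=K_2=\lceil D/\theta\rceil$, where $D$ is a sufficiently large constant. For any risk satisfying Assumption 2, if $t\to\infty$ and $\theta t\to0$, then
$$\limsup\frac{\mathbb EU_t(\delta_{\mathrm S})}{V_t}\le\frac1{2(\beta-1-\log\beta)}.$$
The bound tends to zero as $\beta$ grows. By Theorem 1, the information schedule attains the fraction $(1-\varepsilon)/(1+\varepsilon)$ of $V_t$ at the same times.

## 6 Conclusions

Risks that count undetected changes give a parallel detection system a finite capacity. To first order, the optimal utility depends on the risk only through $\lambda$ and $\kappa$, and on a stream only through $I$ and $\zeta$. For non-identical streams, ranking by posterior probability alone is not enough.

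Several extensions remain open. First, our results are first-order limits without rates, and convergence may be slow because the scale is logarithmic. Second, we treat only geometric priors and finitely many types, whereas the experiments in [7] use priors with an atom at infinity. Third, it would be useful to know the analogue of Theorem 3 when $\ell(1)\le\alpha$.

# Appendix

## A Supporting Lemmas

### A.1 Proof sketch and notation

The statistic $G_t$ has a tail of order $1/x$ in the long run [13]. A sum of many posterior probabilities therefore behaves like the winnings in the St. Petersburg game, and we truncate it as in Feller's analysis of that game [14]. Lemmas 1–4 are preliminary estimates. Lemma 5 shows that any procedure above capacity loses streams quickly. Lemma 6 shows that below capacity, Step 2 of Algorithm 1 removes very few streams. Lemma 7 identifies the false detections forced on every procedure.

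Constants $c,C>0$ may depend on the densities, $\ell$, $\alpha$ and fixed auxiliary parameters. They do not depend on $\theta$, the $K_j$, $t$ or $\delta$. Let $\rho=\max_j\int\sqrt{p_jq_j}<1$, so that $\mathbb E_0e^{Z_i/2}=\mathbb E_1e^{-Z_i/2}\le\rho^i$.

Give each stream infinite i.i.d. pre-change and post-change sequences, independent of each other and of $\tau_k$. Let $X_{k,t}$ come from the first for $t\le\tau_k$ and from the second afterwards. Then (1) defines $Q_{k,t}$ for all $t$, independently across $k$. Let $\mathcal G_t$ be generated by all these sequences up to time $t$ and by the variables $\tau_k\wedge(t+1)$.

For a decision in $\mathcal D_\alpha$, let $\mathcal A_t=\{k\in S_{t+1}:\tau_k>t\}$. These sets decrease and are $\mathcal G_t$-measurable. Let $M_{j,t}$ count their streams of type $j$, and put
$$M_t=\sum_jM_{j,t},\qquad Y_t=\sum_jM_{j,t}/I_j.$$
Then $\mathbb EU_t=\mathbb EM_t$.

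Let $G_k(u,t)$ be the Shiryaev–Roberts statistic of the *pre-change* sequence of stream $k$ over the times $u+1,\dots,t$. It is independent of $\mathcal G_u$. For a truncation level $A\ge2$, put
$$h=h(A)=\Big\lceil\frac{\log A}{\min_jI_j}\Big\rceil,\qquad\xi_{k,t}=\frac{\theta\{G_k(t-h,t)\wedge A\}}{1+\theta A}\le\theta A.$$
By (1),
$$Q_{k,t}\ge\theta G_k(u,t)\quad\text{and}\quad W_{k,t}\ge\xi_{k,t}\qquad\text{for }k\in\mathcal A_t. \tag{5}$$

We use Bernstein's inequality in the following form. If $\Sigma$ is a sum of independent $[0,a]$-valued variables, then
$$\mathbb P(|\Sigma-\mathbb E\Sigma|\ge x)\le2\exp\Big\{-\frac{x^2}{2a(\mathbb E\Sigma+x)}\Big\}. \tag{6}$$

### A.2 Preliminary estimates

Let $F(w,y)=f(y)+wf'(y)$. This is the mean of $\ell$ at the sum of independent Bernoulli$(w)$ and Poisson$(y)$ variables, so it is nondecreasing in both arguments. For $0\le z<\lambda$ and $0<v<\infty$, a direct calculation shows that
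$$F\Big(\frac v{1+v},z\Big)-\alpha\quad\text{has the same sign as}\quad\kappa(z)-\frac1v. \tag{7}$$

**Lemma 1.** Let $w\in[0,1]$ and $w_1,\dots,w_n\in[0,a]$, where $a\le1$.

(a) If $\sum_iw_i\le z$, then $r(w,w_1,\dots,w_n)\le F(w,z)+az$.

(b) If $\sum_iw_i\ge z$, then $r(w,w_1,\dots,w_n)\ge F(w,z)-az$.

*Proof.* This is the usual Poisson coupling. Bernoulli$(w_i)$ and Poisson$(w_i)$ variables can be coupled at mean distance $2(e^{-w_i}-1+w_i)\le w_i^2$. Since $\ell$ is 1-Lipschitz,
$$\Big|r(w,w_1,\dots,w_n)-F\Big(w,\sum_iw_i\Big)\Big|\le a\sum_iw_i.$$
This gives (a). For (b), first decrease the $w_i$ until their sum is $z$. ∎

**Lemma 2.** For each type:

(a) $H(a):=\sum_{i\ge1}\mathbb P_1(Z_i\le a)\sim a/I$ as $a\to\infty$.

(b) $\mathbb E_0(G_t\wedge A)\le C\log A$ for all $t$ and all $A\ge2$.

(c) $\mathbb E_0(G_{h(A)}\wedge A)\ge(1-o(1))\log A/I$ as $A\to\infty$.

*Proof.* (a) We have $\mathbb P_1(Z_i\le a)\le e^{a/2}\rho^i$, so the terms with $i>Ca$ contribute $o(1)$. The law of large numbers handles the others.

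(b) By time reversal, $G_t$ has the law of $\sum_{i\le t}e^{Z_i}$. Hence
$$\mathbb E_0(G_t\wedge A)\le\sum_i\mathbb E_0(e^{Z_i}\wedge A)\le\sum_i\min(1,\sqrt A\,\rho^i)\le C\log A.$$

(c) Put $G=\sum_{l=1}^he^{Z_l}$. Let $\mathbb P^{(i)}$ be the law under which the first $i$ observations follow $q$ and the rest follow $p$. Then
$$\mathbb E_0(G\wedge A)\ge\sum_{i\le h}\mathbb E_0(e^{Z_i};G\le A)=\sum_{i\le h}\mathbb P^{(i)}(G\le A).$$
Also $\mathbb E^{(i)}(Ge^{-Z_i})^{1/2}\le\sum_l\rho^{|l-i|}\le2/(1-\rho)$.

Fix $\eta\in(0,1)$. Uniformly over $i\le(1-\eta)\log A/I$, with $\mathbb P^{(i)}$-probability tending to one, we have $Ge^{-Z_i}\le A^{\eta/2}$ by Markov's inequality and $Z_i\le(1-\eta/2)\log A$ by the strong law. These terms therefore tend to one. Let $\eta\to0$. ∎

**Lemma 3.** Fix $\bar v<\infty$. For $\theta\le1/2$, $a>0$ and all $t$, we have $\mathbb P(a<Q_t\le\bar v)\le C\theta/a^2$.

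*Proof.* Put $g=\theta+(1-\theta)W_t$. Given the past observations, $X_{t+1}$ has density $gq+(1-g)p$, and $W_{t+1}$ is the value of $gq/\{gq+(1-g)p\}$ at $X_{t+1}$. So $W_{t+1}$ has conditional mean $g$ and conditional variance
$$g^2(1-g)^2\int\frac{(q-p)^2}{gq+(1-g)p}\ge g^2(1-g)^2\Big(\int|q-p|\Big)^2\ge cW_t^2(1-W_t)^2.$$
It follows that
$$\mathbb E(1-W_{t+1})^2\ge(1-\theta)^2\,\mathbb E(1-W_t)^2+c\,\mathbb E\{W_t^2(1-W_t)^2\}.$$

The chain $W_t$ is time-homogeneous and starts at $0$. It is stochastically monotone, because $L$ is stochastically larger under $q$ than under $p$. Hence $W_t$ increases stochastically in $t$, and the left side is at most $\mathbb E(1-W_t)^2$. Thus $\mathbb E\{W_t^2(1-W_t)^2\}\le2\theta/c$. Finally, $W_t(1-W_t)\ge a/(1+\bar v)^2$ on the event in question. ∎

For thresholds $v_t$, define the nonincreasing function
$$\psi(t)=(1-\theta)^t\,\mathbb P_0(Q_u\le v_u\text{ for all }u\le t),$$
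written $\psi_j$ for type $j$.

**Lemma 4.** Let $v(\cdot)$ be a positive step function on $[0,s^*]$, and let $v_t=v(\theta t)$. As $\theta\to0$, uniformly in $s\le s^*$,
$$\psi(\lfloor s/\theta\rfloor)\to\exp\Big\{-s-\zeta\int_0^s\frac{ds'}{v(s')}\Big\}.$$

*Proof.* Work under $\mathbb P_0$ and let $n=\lceil b^2\rceil$. The part of the sum in (1) with $i>n$ has a square root of mean at most $\sum_{i>n}(\rho/\sqrt{1-\theta})^i\le Ce^{-cb^2}$. By a union bound, with probability tending to one,
$$Q_t\le(1-\theta)^{-n}\,\theta\,G((t-n)_+,t)+\theta\qquad\text{for all }t\le s^*/\theta.$$

Consider a block of times $(u,u']$ on which $v_t$ is constant. Since $\mathbb E_0G((t-n)_+,t)\le n$, a crossing during the first $n$ times of the block has probability $O(\theta n^2)+o(1)=o(1)$. At the remaining times,
$$\theta G(u,t)\le Q_t\le(1+o(1))\,\theta G(u,t)+\theta,$$
and the lower bound holds throughout the block.

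The restarted statistics of different blocks are independent, so Fact 1 gives the limit for each $s$. The convergence is uniform because the functions are monotone and the limit is continuous. ∎

### A.3 A bound for all procedures

**Lemma 5.** For each $\eta\in(0,1)$ there are $c>0$ and $A_0$ such that, for $A_0\le A\le c/\theta$, $\delta\in\mathcal D_\alpha$, $u\ge0$ and $n\ge h(A)$,
$$\mathbb E\Big(Y_{u+n}-\frac{(1+\eta)\lambda}{\theta\log A}\Big)_+\le e^{-cn/A}\,\mathbb EY_u.$$

*Proof.* Let $t=u+h$. If $c$ is small, then
$$\sum_{k\in\mathcal A_t}\xi_{k,t}\le(1+\eta/4)\lambda.$$
Otherwise (5) and Lemma 1(b) would give $R_t\ge f((1+\eta/4)\lambda)-2\lambda\theta A>\alpha$.

Condition on $\mathcal G_u$, and suppose that $\mu:=\theta Y_u\log A>(1+\eta)\lambda$. For large $A_0$ and small $c$, Lemma 2(c) shows that $\sum_{k\in\mathcal A_u}\xi_{k,t}$ has conditional mean at least $(1-\eta/8)\mu$. By (6), this sum is at least $(1-\eta/4)\mu$ with conditional probability at least $1/2$. On that event,
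$$\theta A\,|\mathcal A_u\setminus\mathcal A_t|\ge\Big(1-\frac\eta4-\frac{1+\eta/4}{1+\eta}\Big)\mu\ge\frac{\eta\mu}8,$$
and hence $Y_t\le(1-c'h/A)Y_u$ for a constant $c'>0$.

Since $Y_t\le Y_u$ always, the mean of the positive part in the statement shrinks by a factor $1-c'h/(2A)$ every $h$ steps. Iterate $\lfloor n/h\rfloor\ge n/(2h)$ times, and decrease $c$ if necessary. ∎

Taking $\eta=1/2$ and $A=A_0$ gives, for small $\theta$ and all $t\ge0$,
$$\mathbb EY_t\le C/\theta+CKe^{-ct}. \tag{8}$$
In particular, $\mathbb EY_{t_1}\le C/\theta$ at $t_1=\lceil C\log(2+K\theta)\rceil$.

### A.4 A bound for scheduled procedures

For a schedule, define
$$\mathcal P_t=\{k\in B_t:Q_{k,u}\le v_u\text{ for all }u\le t\},\qquad m_t=\mathbb E\sum_{k\in\mathcal P_t}W_{k,t}.$$
Membership of $k$ in $\mathcal P_t$ depends only on the data of stream $k$. Hence $m_t=\sum_k\mathbb P(\tau_k<t,\,k\in\mathcal P_t)$. Splitting according to $\tau_k=t-i$ and using (1), we obtain
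$$m_t\le\theta\sum_{k\in B_t}\sum_{i=1}^t\psi_{j(k)}(t-i)\,\mathbb P_1\big(Z_i\le\log(v_t/\theta)\big), \tag{9}$$
where $Z$ is the walk of type $j(k)$.

**Lemma 6.** Fix positive $\bar v$, $\gamma$ and $C_0$. Suppose that for each $t\le t^*$:

1. $v_t\le\bar v$;
2. there is $z_t$ with $m_t\le z_t-\gamma$ and $F(v_t/(1+v_t),z_t)\le\alpha-\gamma$;
3. either $v_t\le b^{-2}$ or $|B_t|\le C_0/(\theta b)$.

Then, for small $\theta$ and all $t\le t^*$, Algorithm 1 satisfies
$$\mathbb EU_t\ge(1-\theta)\sum_{k\in B_t}\psi_{j(k)}(t)-C\theta b^{-1/2}\sum_{u\le t}|B_u|.$$

*Proof.* The first term is the expected number of $k\in\mathcal P_t$ with $\tau_k>t$. It therefore suffices to show that Step 2 removes at most $C\theta b^{-1/2}|B_t|$ streams in expectation at time $t$. Note that condition 2 implies $z_t\le\lambda$.

Let $a_1=b^{-1/8}$ and $a_2=b^{-2}$. For $i=1,2$, put
$$\mathcal H_i=\{k\in\mathcal P_t:Q_{k,t}>a_i\},\qquad\Sigma_i=\sum_{k\in\mathcal P_t\setminus\mathcal H_i}W_{k,t}.$$
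Define a set $\Delta$ as follows.

- If $\Sigma_1\le z_t$, let $\Delta=\mathcal H_1$ when $|\mathcal H_1|\ge2$, and $\Delta=\varnothing$ otherwise.
- If $\Sigma_2\le z_t<\Sigma_1$, let $\Delta=\mathcal H_2$.
- If $\Sigma_2>z_t$, let $\Delta=\mathcal P_t$.

By Lemma 1(a), the set $\mathcal P_t\setminus\Delta$ has risk at most $\alpha-\gamma+\lambda a_1\le\alpha$. So does its intersection with $S_t$. Step 2 starts from $S_t\cap\mathcal P_t$ and, by the monotonicity of $r$, removes as few streams as possible. It therefore removes at most $|\Delta|$ streams.

We bound the contribution of each case to $\mathbb E|\Delta|$. By (6), the third contributes at most $2|B_t|e^{-cb^2}$. If $v_t\le b^{-2}$, the other two contribute nothing. Otherwise $|B_t|\le C_0/(\theta b)$. By independence and Lemma 3, the first case then contributes at most
$$\mathbb E\{|\mathcal H_1|(|\mathcal H_1|-1)\}\le(\mathbb E|\mathcal H_1|)^2\le C(|B_t|\theta b^{1/4})^2\le C\theta b^{-1/2}|B_t|.$$
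For the second case, let $\Sigma_1^{(k)}$ be $\Sigma_1$ without stream $k$. By independence, Lemma 3 and (6), the contribution is at most
$$\sum_k\mathbb P(k\in\mathcal H_2)\,\mathbb P\big(\Sigma_1^{(k)}>z_t-a_1\big)\le C|B_t|\,\theta b^4e^{-cb^{1/8}}.$$
Each of the three bounds is at most $C\theta b^{-1/2}|B_t|$. ∎

## B Proof of Theorem 1

The range of $t$ is empty unless $\theta\le1/(T^2\log2)$. By enlarging $T$, we may thus assume that $\theta$ is small and $t$ is large.

*Upper bound.* For large $T$ we have $t\ge2t_1$. Apply Lemma 5 with $u=t_1$, $n=t-t_1$ and $A=t^{1-\eta}$. Choosing $\eta$ small and then $T$ large, we get, for every $\delta\in\mathcal D_\alpha$,
$$\mathbb EY_t\le\frac{(1+\eta)\lambda}{(1-\eta)\theta\log t}+\frac C\theta e^{-ct^\eta/2}\le\frac{(1+\varepsilon)\lambda}{\theta\log t}. \tag{10}$$
So the numbers $\mathbb EM_{j,t}/(1+\varepsilon)$ are feasible in the definition of $\mathrm{Cap}_t$. Hence $V_t\le(1+\varepsilon)\mathrm{Cap}_t$.

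*Lower bound.* Let $\eta=\varepsilon/8$ and $z_t=z=(1-\eta/2)\lambda$. Choose $\bar v>0$ and $0<\gamma\le\eta\lambda/2$ with $F(\bar v/(1+\bar v),z)\le\alpha-\gamma$. For large $T_0$, (2), (9) and Lemma 2(a) give
$$m_t\le(1+\eta)^2(1-3\eta)\lambda\le z-\gamma.$$
If $v_t>b^{-2}$, then $\log\bar t\ge b/4$, and (2) gives $|B_t|\le C_0/(\theta b)$. So Lemma 6 applies. We estimate its terms for $T_0\le t\le1/(T\theta)$.

First, $Q_u\le2\theta G_u$ for $u\le t$. Since $v_u$ is nondecreasing, $G_u/v_u-\sum_{l\le u}1/v_l$ is a $\mathbb P_0$-supermartingale. Optional stopping gives
$$\mathbb P_0(Q_u>v_u\text{ for some }u\le t)\le2\theta\sum_{u\le t}\frac1{v_u}\le2(1+\eta^{-1})T_0^{-\eta}+\frac2{T\bar v}.$$
Hence $(1-\theta)\psi_j(t)\ge1-\eta$ for large $T_0$ and $T$.

Second, $|B_t|\ge(1-4\eta)\mathrm{Cap}_t$. This is clear if $B_t$ contains every stream. Otherwise, $|B_t|+1$ exceeds the knapsack value at budget $(1-3\eta)\lambda$. That value is at least $(1-3\eta)\mathrm{Cap}_t$. It is also at least $c/(\theta b)$, so the additive $1$ is negligible.

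Third, scaling the knapsack constraint gives $|B_u|\le\mathrm{Cap}_t\log t/\log\bar u$ for $u\le t$. Hence $\sum_{u\le t}|B_u|\le Ct\,\mathrm{Cap}_t$.

Lemma 6 now yields
$$\mathbb EU_t(\delta)\ge\{(1-\eta)(1-4\eta)-Cb^{-1/2}\}\,\mathrm{Cap}_t\ge(1-\varepsilon)\,\mathrm{Cap}_t.\qquad∎$$

## C Proof of Theorem 2

### C.1 Lower bound

Fix an admissible $x$, a horizon $s^*$ and $\eta>0$. Choose a step function $v$ with
$$\kappa\big(y(x(s))\big)+\eta\le\frac1{v(s)}\le\kappa\big(y(x(s))\big)+2\eta\qquad(s\le s^*).$$
Put $v_t=v(\theta t)$, extended arbitrarily beyond $s^*$. Let $B_t$ be a fixed set containing $n_j=\min\{K_j,\lfloor x_j(0)/(\theta b)\rfloor\}$ streams of type $j$. By Lemma 4 and (4), uniformly in $t\le s^*/\theta$,
$$e^{-2\eta s^*}x_j(\theta t)-o(1)\le\theta b\,n_j\psi_j(t)\le x_j(\theta t)+o(1).$$

In (9), the terms with $i>b^2$ contribute $o(1)$, because $\mathbb P_1(Z_i\le a)\le e^{a/2}\rho^i$. For the other terms $\theta i\to0$. Lemma 2(a) therefore gives $m_t\le y(x(\theta t))+o(1)$ uniformly.

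By (7), $F(1/\{1+\kappa(z)+\eta\},z)<\alpha$ on the compact interval $0\le z\le y(x(0))$. Thus Lemma 6 applies with $z_t=y(x(\theta t))+2\gamma$ and a small $\gamma$. Uniformly in $t\le s^*/\theta$, it gives
$$\theta b\,\mathbb EU_t\ge e^{-2\eta s^*}|x(\theta t)|-o(1).$$
Take $s^*=n$ and $\eta=n^{-2}$, and let $n\to\infty$ slowly enough as $\theta\to0$. This proves the second assertion of the theorem, and hence $\liminf\theta bV_{\lfloor s/\theta\rfloor}\ge\mathcal V(s)$.

### C.2 Upper bound

For arbitrary decisions $\delta_\theta\in\mathcal D_\alpha$, put $\mathbf X^\theta(s)=\theta b\,(M_{j,\lfloor s/\theta\rfloor})_{j\le J}$. Throughout this subsection, $A=1/(\theta b^6)$. Then $\log A\sim b$, $h=O(b)$ and $\xi_{k,t}\le b^{-6}$.

By (3), $t_1=o(1/\theta)$. Lemma 5 with $u=t_1$ and arbitrarily small $\eta$ shows that
$$\mathbb E\big\{y(\mathbf X^\theta(s))-\lambda\big\}_+\to0\qquad\text{for each }s>0. \tag{11}$$
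So $\mathbf X^\theta(s)$ is uniformly integrable. For any countable $\Gamma\subset(0,\infty)$, every subsequence has a further subsequence along which $(\mathbf X^\theta(s))_{s\in\Gamma}$ converges in law, with convergence of means. Any such limit $\mathbf X$ is nonincreasing and satisfies $\mathbf X\le\bar x$ and $y(\mathbf X)\le\lambda$.

**Lemma 7.** Almost surely, for all $s_0<s_1$ in $\Gamma$ and all $j$,
$$\mathbf X_j(s_1)\le\mathbf X_j(s_0)\exp\Big[-(s_1-s_0)\big\{1+\zeta_j\,\kappa\big(y(\mathbf X(s_1))\big)\big\}\Big].$$
In particular, $y(\mathbf X(s_1))<\lambda$.

*Proof.* Put $u=\lfloor s_0/\theta\rfloor$ and $u'=\lfloor s_1/\theta\rfloor$. Fix $\varepsilon>0$, $z\in[0,\lambda)$ and $v\in(0,\infty)$ with $1/v<\kappa(z)$. For $k\in\mathcal A_u$, let
$$\sigma_k=\min\{t>u:\theta G_k(u,t)>v\}.$$
Given $\mathcal G_u$, the variables $\sigma_k$ and $\tau_k$, $k\in\mathcal A_u$, are all independent. By Fact 1 and Chebyshev's inequality,
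$$\theta b\,\#\{k\in\mathcal A_u:j(k)=j,\ \sigma_k\wedge\tau_k>u'\}=\mathbf X^\theta_j(s_0)\,e^{-(s_1-s_0)(1+\zeta_j/v)}+o_P(1). \tag{12}$$
We claim that on the event $E=\{\theta bY_{u'}>z+\varepsilon\}$, only $o_P(1/(\theta b))$ streams of $\mathcal A_{u'}$ have $\sigma_k\le u'$.

*Step 1: the bulk uses up load $z$.* Let $t\in(u,u']$ and condition on $\mathcal G_{t-h}$. If $\theta bY_{t-h}>z+\varepsilon$, then Lemma 2(c) and (6) give
$$\sum_{k\in\mathcal A_{t-h}}\xi_{k,t}\ge z+\varepsilon/2, \tag{13}$$
except with conditional probability at most $2e^{-cb^6}$. Since $Y$ is nonincreasing, a union bound lets us assume that on $E$, (13) holds for all $t\in(u,u']$.

*Step 2: a stream can survive a crossing only at exceptional times.* Call $t$ *exceptional* if $M_{t-h}-M_t>\varepsilon b^6/4$. Suppose that $k\in\mathcal A_{u'}$ and that $\sigma_k=t\le u'$ is not exceptional. By (5), $W_{k,t}>v/(1+v)$. By (13), the other streams of $\mathcal A_t$ have $\xi$-sum at least $z+\varepsilon/4-b^{-6}\ge z$. Lemma 1(b) and (7) then give
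$$R_t\ge F\big(v/(1+v),z\big)-zb^{-6}>\alpha$$
for small $\theta$. This is a contradiction.

*Step 3: few crossings occur at exceptional times.* We have $\sum_{u<t\le u'}(M_{t-h}-M_t)\le hM_{u-h}$, which is $O_P(1/\theta)$ by (11). So there are $O_P(\theta^{-1}b^{-6})$ exceptional times.

Let $n_t=\#\{k\in\mathcal A_u:\sigma_k=t\}$. Lemma 2(b) and Markov's inequality give $\mathbb P(\sigma_k=t\mid\mathcal G_u)\le C\theta b$. Hence
$$\mathbb E(n_t^2\mid\mathcal G_u)\le C\theta bM_u+(C\theta bM_u)^2,$$
and so $\sum_{u<t\le u'}n_t^2=O_P(1/\theta)$. By the Cauchy–Schwarz inequality, the sum of $n_t$ over exceptional times is $O_P(\theta^{-1}b^{-3})$. This proves the claim.

Combine the claim with (12) and pass to the limit. Almost surely,
$$\mathbf X_j(s_1)\le\mathbf X_j(s_0)\,e^{-(s_1-s_0)(1+\zeta_j/v)}\qquad\text{on }\{y(\mathbf X(s_1))>z+\varepsilon\}.$$
Counting only the change points gives the same inequality with $1/v=0$, on the whole space. Now let $z$, $v$ and $\varepsilon$ range over the rationals, and use the continuity of $\kappa$. This proves the stated inequality. If $y(\mathbf X(s_1))=\lambda$, it would force $\mathbf X(s_1)=0$, which is impossible. ∎

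Fix $s>0$, and let $\Gamma$ consist of the positive rational multiples of $s$. It remains to show that $|\mathbf X(s)|\le\mathcal V(s)$ for every path satisfying Lemma 7. Taking means, with $\delta_\theta$ nearly optimal at time $\lfloor s/\theta\rfloor$, then completes the proof.

Fix $s_0=s/n_0$ with $n_0\ge2$, and let $n$ be a multiple of $n_0$. Define the order-preserving map
$$\Psi_n(x)_j=x_j\exp\big[(s/n)\{1+\zeta_j\kappa(y(x))\}\big].$$
Lemma 7 says that $\Psi_n(\mathbf X(s'))\le\mathbf X(s'-s/n)$ at grid points $s'>s_0$. By induction, the iterates of $\Psi_n$ started from $\mathbf X(s)$ stay below $\mathbf X$ as we move back to time $s_0$. They therefore stay in the box $\{0\le x\le\mathbf X(s_0)\}$, on which the vector field in (4) is Lipschitz.

These iterates form an Euler scheme for (4) in reversed time. As $n\to\infty$, they converge to a solution on $[s_0,s]$ with $x(s)=\mathbf X(s)$ and $x(s_0)\le\mathbf X(s_0)$. The shifted solution $x(s_0+\cdot)$ is admissible, so $|\mathbf X(s)|\le\mathcal V(s-s_0)$.

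Every admissible solution has load at most $\lambda e^{-s'}$ at time $s'$. The derivatives of admissible solutions are thus uniformly bounded away from time $0$, and $\mathcal V$ is continuous on $(0,\infty)$. Let $n_0\to\infty$. ∎

## D Proofs of Corollary 1, Theorem 3 and Counterexample 2

*Proof of Corollary 1.* Theorem 3 of [7] states that, for identically distributed streams, $\delta_{\mathrm S}$ maximizes $\mathbb EU_t$ over $\mathcal D_\alpha$ at every $t$ under the following conditions. The risk and the utility are symmetric functions of $(W_{k,t})_{k\in S_{t+1}}$, and neither decreases when an entry is appended. The risk is entrywise nondecreasing, and the utility is bounded and entrywise nonincreasing. The empty set is feasible.

These conditions hold for $r$ and for $U_t=(1-\theta)\sum_{k\in S_{t+1}}(1-W_{k,t})$. So (a) follows from Theorem 1, and (b) follows from Theorem 2 by separating variables in (4).

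For (c), note that $\mathrm{TARL}=\sum_{t\ge0}M_t$. Apply Lemma 5 with $u=\lfloor t/2\rfloor$ and $A=\sqrt t$ for large $t$, and use (8). This gives
$$\mathbb EM_t\le\frac C{\theta\log(t+2)}+CKe^{-ct}\qquad(0\le t\le1/\theta).$$
So for $\eta<1$, the times $t\le\eta/\theta$ contribute at most $C\eta+o(1)$ to $\theta^2b\sum_t\mathbb EM_t$. For later times, $\mathbb EM_{t+1}\le(1-\theta)\mathbb EM_t$ permits dominated convergence. Letting $\eta\to0$, the limit is
$$I\int_0^\infty y_s\,ds=I\int_0^{y_0}\frac{dz}{1+\zeta\kappa(z)}.\qquad∎$$

*Proof of Theorem 3.* Suppose that type 1 has the largest $I_j$ and the smallest $\zeta_j$. Then $y(x)\ge|x|/I_1$, so every admissible solution satisfies
$$|x|'\le-|x|\{1+\zeta_1\kappa(|x|/I_1)\},\qquad|x(0)|<\lambda I_1.$$
By scalar comparison, $\mathcal V$ equals the value for type 1 alone. By Corollary 1(b), running $\delta_{\mathrm S}$ on the type 1 streams only is asymptotically uniformly optimal.

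Now suppose that there is no such type. Let $I^*=\max_jI_j$, $\zeta_*=\min_j\zeta_j$ and $\mathcal J=\{j:\zeta_j=\zeta_*\}$. Then $I_j<I^*$ for $j\in\mathcal J$, and $\zeta':=\min_{j\notin\mathcal J}\zeta_j>\zeta_*$. Also $\kappa_0:=\kappa(0)=(\ell(1)-\alpha)/\alpha>0$.

Let $\delta_\theta$ be asymptotically optimal at all $s_0\in(0,1]$. By (11),
$$\limsup_{\theta\to0}\sum_j\Big(\frac{I^*}{I_j}-1\Big)\mathbb E\mathbf X_j^\theta(s_0)\le\lambda I^*-\mathcal V(s_0).$$
The right side tends to zero as $s_0\downarrow0$, as is seen by starting a type with $I_j=I^*$ at a load close to $\lambda$. So for any $\eta>0$ we can fix $s_0\le1$ with $\limsup\sum_{j\in\mathcal J}\mathbb E\mathbf X_j^\theta(s_0)\le\eta$. Since $\kappa\ge\kappa_0$, Lemma 7 gives, for $s>1$,
$$\limsup_{\theta\to0}\theta b\,\mathbb EU_{\lfloor s/\theta\rfloor}(\delta_\theta)\le\eta\,e^{-(s-1)(1+\zeta_*\kappa_0)}+\lambda I^*e^{-(s-1)(1+\zeta'\kappa_0)}.$$

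On the other hand, start a single type in $\mathcal J$ at load $\lambda/2$. Its load is at most $\lambda e^{-s}/2$ at time $s$, so $\kappa(y(x(s)))-\kappa_0$ is integrable in $s$. Hence
$$\mathcal V(s)\ge c\,e^{-s(1+\zeta_*\kappa_0)},$$
with $c$ independent of $\eta$. Divide the two bounds, let $s\to\infty$, and then let $\eta\to0$. This proves the last assertion of the theorem, and with it the necessity of the condition. ∎

*Proof of Counterexample 2.* At time 1, $W_{k,1}$ is the same increasing function of $L_{k,1}$ for both types. Every type 1 stream has $L_{k,1}\ge1/\beta$.

Except with probability at most $2e^{-cK_2}$, at least $cK_2$ streams of type 2 have $1/(2\beta)<L_{k,1}<1/\beta$. For small $\theta$, each of these has $\theta/(3\beta)\le W_{k,1}\le2\theta$. If $D$ is large, their posterior probabilities sum to at least $2\lambda$. By Lemma 1(b), these streams alone have risk above $\alpha$.

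The procedure $\delta_{\mathrm S}$ removes streams in decreasing order of $W_{k,1}$, so on this event it removes every type 1 stream at time 1. Thus $\mathbb EM_{1,t}\le2K_1e^{-cK_2}\to0$. By (10), $\mathbb EM_{2,t}\le(1+o(1))\lambda I_2/(\theta\log t)$. By Theorem 1, $V_t\sim\lambda I_1/(\theta\log t)$. The ratio is therefore at most $I_2/I_1+o(1)$. ∎
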